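\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}

\title{On the optimality of the Difference-of-Convex Algorithm (DCA)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The difference-of-convex algorithm (DCA) uses no norm, yet its sharp convergence rates are usually stated with Euclidean constants. We determine its exact worst-case rate when curvature and gradient size are measured in an arbitrary Riemannian metric, for every \L ojasiewicz-type inequality and every number of iterations. We then prove that this rate is the exact minimax rate: no method, deterministic or randomized, improves it by any factor, even with derivatives of all orders and arbitrary convex subproblems. Under the Polyak--\L ojasiewicz inequality with constant $\eta$, the optimal factor per iteration is $\exp(-2\eta/\Lambda)$, where $\Lambda$ is the logarithmic mean of the curvature bounds of the two components. We need no strong convexity and no control on the variation of the metric. We also obtain the exact rate of mirror descent under the mirror Polyak--\L ojasiewicz inequality, and the exact linear rate of the DCA in the Euclidean case.
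\end{abstract}

\section{Introduction}
We study the difference-of-convex (DC) problem
\begin{equation}\label{P}
f^\star=\inf_{x\in\R^n} f(x),\qquad f:=f_1-f_2,
\end{equation}
where $f_1,f_2$ are closed proper convex functions and $f^\star$ is finite. The standard method for \eqref{P} is the DCA \cite{PL97,LP18}, stated as Algorithm \ref{Alg}. Gradient descent, mirror descent and the EM algorithm for exponential families are all instances of it.

\begin{algorithm}
\caption{DCA}\label{Alg}
Given $x^1\in\dom f_1$, repeat for $k=1,2,\ldots$:
\begin{enumerate}
\item Take $g^k\in\partial f_2(x^k)$.
\item Take $x^{k+1}\in\argmin_{x}\ f_1(x)-\langle g^k,x\rangle$.
\end{enumerate}
\end{algorithm}

Le Thi et al.\ \cite{LHP18} proved asymptotic rates under the \L ojasiewicz inequality. Abbaszadehpeivasti, de Klerk and Zamani \cite{AKZ} obtained explicit non-asymptotic rates by performance estimation \cite{DT14}; see \cite{RPG} for refinements. Two of their results are our starting point. The first concerns the termination measure
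\begin{equation}\label{T}
T(x,g):=f(x)-\inf_y\{f_1(y)-f_2(x)-\langle g,y-x\rangle\},\qquad g\in\partial f_2(x).
\end{equation}

\begin{theorem}[Corollary 4.1 and Theorem 5.1 in \cite{AKZ}]\label{known}
The DCA satisfies
\[
\min_{1\le k\le N}T(x^k,g^k)\le \frac{f(x^1)-f^\star}{N}.
\]
If $f_i$ is $L_i$-smooth, with $L_1$ or $L_2$ finite, and $f$ satisfies the Polyak--\L ojasiewicz (PL) inequality with constant $\eta$ on $\{f\le f(x^1)\}$, then
\begin{equation}\label{AKZrate}
f(x^{k+1})-f^\star\le\frac{1-\eta/L_1}{1+\eta/L_2}\,\bigl(f(x^k)-f^\star\bigr).
\end{equation}
\end{theorem}

Two questions remain. First, the constants in \eqref{AKZrate} refer to a norm that the algorithm never uses, and both $L_i$ may be infinite when the components involve an entropy or a logarithm. What determines the rate in general? Second, can another method make better use of the same information? The following special case of Theorems \ref{upper} and \ref{lower} illustrates our answers. It uses the well-posedness assumptions of Section \ref{Sec.Def}.

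\begin{theorem}\label{intro}
Let $0<L_1,L_2<\infty$. Suppose that at each $x\in\dom\partial f_1$ with $f^\star<f(x)\le f(x^1)$ the components are twice differentiable, and that some matrix $G(x)\succ0$ satisfies
\[
\nabla^2f_i(x)\preceq L_iG(x)\quad(i=1,2),\qquad
\nabla f(x)^\top G(x)^{-1}\nabla f(x)\ge2\eta\,(f(x)-f^\star).
\]
Then
\[
f(x^{N+1})-f^\star\le e^{-2\eta N/\Lambda}\bigl(f(x^1)-f^\star\bigr),\qquad
\Lambda:=\frac{L_1-L_2}{\log L_1-\log L_2},
\]
where $\Lambda=L_1$ if $L_1=L_2$. No method that accesses $f_2$ at most $N$ times guarantees a smaller factor on this class in all dimensions.
\end{theorem}

Metric PL inequalities are natural in continuous time, where they immediately give exponential decay; see Chewi et al.\ \cite{Chewi} for the mirror flow. Niu \cite{Niu} studies the continuous-time limit of the DCA, and a damped scheme, when one component is strongly convex. The discrete-time analyses that we know of take one of two routes. Some restrict the metric, by uniform bounds \cite{RBU} or by limiting its variation along a step \cite{EP}. Others assume an inequality for a Bregman divergence or a gap over a whole step \cite{BBCTW,FFS,OLP}. Theorem \ref{intro} needs only the pointwise inequality.

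As for optimality, exact minimax rates are known for smooth convex minimization \cite{Drori,DTa}. Under Euclidean \L ojasiewicz inequalities, the lower bounds in \cite{YFL,MKT} are sharp up to constants. Dragomir et al.\ \cite{DTAB} showed that mirror descent is optimal up to a constant on relatively smooth convex problems. Their observation that a non-Euclidean class contains nearly nonsmooth instances also guides our construction. Our lower bound is for nonconvex classes and loses no constant. It does not apply to the smaller Euclidean classes, on some of which boosting improves the DCA \cite{AKT}.

\subsection*{Outline and further contributions}
Section \ref{Sec.Def} defines an affine-invariant slope for arbitrary, possibly nonsmooth, decompositions, and describes the oracle. Section \ref{Sec.Up} bounds the error of the DCA under any \L ojasiewicz-type inequality for this slope. Section \ref{Sec.Low} proves the matching lower bound, and deduces that the first estimate in Theorem \ref{known} is also optimal among all methods. Section \ref{Sec.PL} gives the exact rate of mirror descent and replaces \eqref{AKZrate} by the exact Euclidean factor.

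\section{Basic Definitions and Preliminaries}\label{Sec.Def}
We write $z^\pm=\max(\pm z,0)$, and $\|\cdot\|$ for the Euclidean norm. Inequalities between vectors are componentwise. We assume that $\dom f_1\subseteq\dom f_2$ and that the relative interiors of these sets meet. We put $f=\infty$ outside $\dom f_1$. We also assume that the DCA is well posed: $\partial f_2(x^k)\neq\emptyset$, and each subproblem has a nonempty bounded solution set.

\subsection{The slope of a decomposition}
Fix a compact convex set $K\subset\R^2_+$ that contains a point with two positive coordinates. Its elements are the permitted pairs of curvatures. Put
\begin{equation}\label{tau}
\ell(t):=\max_{c\in K}\ \bigl(tc_1+(1-t)c_2\bigr),\qquad \tau:=\int_0^1\frac{dt}{\ell(t)}.
\end{equation}
The function $\ell$ is positive and Lipschitz on $[0,1]$.

\begin{definition}
A direction $d$ is \emph{admissible} at $x\in\dom f_1$ if there are $p_1,p_2\in\R$ and $c\in K$ such that
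\begin{equation}\label{adm}
f_i(x+hd)\le f_i(x)+p_ih+\tfrac12c_ih^2+o(h^2),\qquad i=1,2,
\end{equation}
as $h\to0$ from both sides. The \emph{slope} $S_K(x)$ is the supremum of $|p_1-p_2|$ over the admissible directions.
\end{definition}

By convexity, $p_i$ is the derivative of $f_i$ along $d$. The slope is unchanged by affine changes of variables. For $c\in\R^2$ let
\[
\|c\|_K:=\min\{\alpha\ge0: c\le\alpha c'\text{ for some }c'\in K\}.
\]
This function is finite and sublinear, hence Lipschitz. If the components are twice differentiable at $x$, then
\begin{equation}\label{smoothslope}
S_K(x)=\sup\{\langle\nabla f(x),d\rangle:\|Q_x(d)\|_K\le1\},\quad
Q_x(d):=\bigl(d^\top\nabla^2f_1(x)d,\ d^\top\nabla^2f_2(x)d\bigr).
\end{equation}
Both of the following examples refer to this case.

\begin{example}\label{ex1}
Let $K=\{(L_1,L_2)\}$, so that $\tau=1/\Lambda$. If $G\succ0$ and $\nabla^2f_i(x)\preceq L_iG$, then every $d$ with $d^\top Gd\le1$ is admissible. Hence $S_K(x)^2\ge\nabla f(x)^\top G^{-1}\nabla f(x)$.

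Conversely, let $S_K(x)>\sigma>0$. Choose $d$ with $d^\top\nabla^2f_i(x)d<L_i$ and $\langle\nabla f(x),d\rangle>\sigma$, and set
\[
G=\frac{dd^\top}{\|d\|^4}+\alpha\Bigl(I-\frac{dd^\top}{\|d\|^2}\Bigr).
\]
Then $d^\top Gd=1$, and a Schur complement shows that $\nabla^2f_i(x)\prec L_iG$ for large $\alpha$. The Cauchy--Schwarz inequality gives $\nabla f(x)^\top G^{-1}\nabla f(x)>\sigma^2$. Thus $S_K$ is the supremum of the gradient norm over the metrics allowed in Theorem \ref{intro}.
\end{example}

\begin{example}\label{ex2}
Let $K=\{c\ge0:c_1+c_2\le L\}$ and $h=(f_1+f_2)/L$. Then $\tau=(2\log2)/L$, and $S_K^2=\nabla f^\top(\nabla^2h)^{-1}\nabla f$ wherever $\nabla^2h\succ0$. Here the decomposition itself supplies the metric, and no curvature bound has to be checked. Since $Lh+f=2f_1$ and $Lh-f=2f_2$, this is the setting of functions that are $L$-smooth relative to $h$ in the sense of \cite{BSTV}.
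\end{example}

\subsection{The problem class and the oracle}
Let $\Delta>0$ and let $\chi:(0,\Delta]\to(0,\infty)$ be continuous and nondecreasing. We set $\chi(u)=\chi(\Delta)$ for $u>\Delta$. The class $\mathcal C(K,\chi,\Delta)$ consists of the triples $(f_1,f_2,x^1)$, in any dimension, with $f(x^1)-f^\star\le\Delta$ and
\begin{equation}\label{KL}
S_K(x)^2\ge\chi\bigl(f(x)-f^\star\bigr)\quad\text{on}\quad
X:=\{x\in\dom\partial f_1: f^\star<f(x)\le f(x^1)\}.
\end{equation}
The PL inequality corresponds to $\chi(u)=2\eta u$. Define
\[
\Theta(u):=\int_u^\Delta\frac{dw}{\chi(w)},\qquad 0<u\le\Delta.
\]
Let $r(t)$ be the solution $u$ of $\Theta(u)=t$, and let $r(t)=0$ if there is none. In other words, $r$ solves $\dot r=-\chi(r)$ with $r(0)=\Delta$ until it reaches zero.

A \emph{method} knows $K,\chi,\Delta,f^\star$ and $x^1$. It may make calls of two kinds, each with a closed proper convex function $q$ of its choice.
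\begin{itemize}
\item An \emph{$f_1$-call} returns a minimizer of $f_1+q$ and the germ of $f_1$ at that point.
\item A \emph{full call}, with a chosen $t\in[0,1]$, returns a minimizer of $tf_1+(1-t)f_2+q$ and the germs of both components at that point.
\end{itemize}
If no minimizer exists, the oracle says so. The germ stands for any information shared by all functions that agree near the point, such as the value, the subdifferential and derivatives of every order. Taking for $q$ the indicator function of a point gives an evaluation. Other choices give DCA subproblems, proximal steps, and proximal Newton or trust-region subproblems with convex models. The calls and the output $\hat x$ are measurable functions of the earlier answers and a random seed. One DCA iteration uses one call of each kind.

\section{Performance analysis of the DCA}\label{Sec.Up}
The decrease in one iteration cannot be bounded below by a fixed multiple of $S_K(x^k)^2$. For instance, take $f_1(x)=x\log x$ and $f_2(x)=f_1(x)-bx$ on $[0,\infty)$, with $K=\{(1,1)\}$ and $b$ large. Then $S_K(x)^2=b^2x$, while the entire gap is $bx$. We therefore apply \eqref{KL} along a path between consecutive iterates. This path is a Bregman form of De Giorgi's variational interpolation \cite[Chapter 3]{AGS}. See \cite{ISC} for earlier links between such paths and Hessian gradient flows.

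Normalize $f^\star=0$. Consider one iteration from $x$ to $x^+$ with $g\in\partial f_2(x)$. Put
\[
D(y):=f_2(y)-f_2(x)-\langle g,y-x\rangle\ge0,\qquad
\Psi_t:=tf+D,\qquad V(t):=\inf\Psi_t\quad(0<t\le1).
\]
Up to a constant, $\Psi_t$ equals $tf_1+(1-t)f_2-\langle g,\cdot\rangle$. It is therefore closed and convex, and $x^+$ minimizes $\Psi_1$.

\begin{lemma}\label{path}
Each $\Psi_t$ has a minimizer $y(t)$. Choose $y(1)=x^+$ and put $v(t):=f(y(t))$. Then $v$ is nonincreasing, and
\[
f(x^+)\le v(t)\le f(x),\qquad V(t)=\int_0^tv(s)\,ds.
\]
For $0<t<1$ there are $g_i\in\partial f_i(y(t))$ with $tg_1+(1-t)g_2=g$.
\end{lemma}
\begin{proof}
The solution set of $\Psi_1$ is nonempty and bounded, so all its sublevel sets are bounded \cite[Corollary 8.7.1]{Roc}. Since $\Psi_t=t\Psi_1+(1-t)D\ge t\Psi_1$, the function $\Psi_t$ attains its minimum. For $s<t$, inserting each minimizer into the other problem gives
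\[
(t-s)v(t)\le V(t)-V(s)\le(t-s)v(s).
\]
Hence $v$ is nonincreasing and $V(t)-V(s)=\int_s^tv$. Moreover, $0\le tv(t)\le V(t)\le\Psi_t(x)=tf(x)$, so $v\le f(x)$ and $V(0+)=0$. The last assertion is the subdifferential sum rule \cite[Theorem 23.8]{Roc}.
\end{proof}

If the Hessians are continuous and positive definite, differentiating the last relation gives
\[
\dot y(t)=-\bigl(t\nabla^2f_1(y(t))+(1-t)\nabla^2f_2(y(t))\bigr)^{-1}\nabla f(y(t)).
\]
So one DCA iteration is exactly the time-one map of a gradient flow of $f$, in a metric that moves from $\nabla^2f_2$ to $\nabla^2f_1$. The next lemma retains what we need of this fact without smoothness.

\begin{lemma}\label{key}
If $v$ is differentiable at $t\in(0,1)$, then $v'(t)\le-S_K(y(t))^2/\ell(t)$.
\end{lemma}
\begin{proof}
Let $d$ be admissible at $y=y(t)$, with $p_1,p_2$ as in \eqref{adm}. Since $y$ minimizes $\Psi_t$ and \eqref{adm} is two-sided, we have $tp_1+(1-t)p_2=\langle g,d\rangle$. Fix $\alpha\in\R$. Adding the inequalities \eqref{adm} with weights $t+h$ and $1-t-h$ gives
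\[
V(t+h)\le\Psi_{t+h}(y+\alpha hd)\le V(t)+hv(t)+h^2\Bigl(\alpha(p_1-p_2)+\tfrac12\alpha^2\ell(t)\Bigr)+o(h^2).
\]
By Lemma \ref{path}, the left side equals $V(t)+hv(t)+\frac12h^2v'(t)+o(h^2)$. The choice $\alpha=-(p_1-p_2)/\ell(t)$ yields $v'(t)\le-(p_1-p_2)^2/\ell(t)$. Now take the supremum over $d$.
\end{proof}

\begin{theorem}\label{upper}
For every $(f_1,f_2,x^1)\in\mathcal C(K,\chi,\Delta)$ and every $N\ge1$, Algorithm \ref{Alg} satisfies
\[
f(x^{N+1})-f^\star\le r(N\tau).
\]
\end{theorem}
\begin{proof}
Consider an iteration from a point $x$ with $f(x)\le f(x^1)$, and suppose $v(t)>0$. By Lemma \ref{path}, $y(s)\in X$ for $0<s<t$. The function $\Theta\circ v$ is nondecreasing on $(0,t]$. By Lemma \ref{key} and \eqref{KL}, its derivative is at least $1/\ell$ almost everywhere. The increment of a nondecreasing function is at least the integral of its derivative, so
\begin{equation}\label{partial}
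\Theta(v(t))\ge\Theta(f(x))+\int_0^t\frac{ds}{\ell(s)}.
\end{equation}
If $f(x^{N+1})=0$, there is nothing to prove. Otherwise, apply \eqref{partial} with $t=1$ to each iteration. This gives $\Theta(f(x^{N+1}))\ge N\tau$.
\end{proof}

Solving $\dot r=-\chi(r)$ gives the following explicit rates.

\begin{corollary}\label{rates}
In the setting of Theorem \ref{upper}, let $e_N=f(x^{N+1})-f^\star$.
\begin{enumerate}[i)]
\item If $\chi(u)=2\eta u$, then $e_N\le e^{-2\eta\tau N}\Delta$. The factor per iteration is $e^{-2\eta/\Lambda}$ in Example \ref{ex1} and $16^{-\eta/L}$ in Example \ref{ex2}.
\item If $\chi(u)=bu^{2\theta}$ with $\theta>1/2$, then $e_N\le\bigl(\Delta^{1-2\theta}+(2\theta-1)b\tau N\bigr)^{-1/(2\theta-1)}$.
\item If $\chi(u)=bu^{2\theta}$ with $0\le\theta<1/2$, then $e_N=0$ once $(1-2\theta)b\tau N\ge\Delta^{1-2\theta}$.
\end{enumerate}
\end{corollary}

Part ii) covers geodesically convex objectives, for which the DCA was studied in \cite{WS}. Suppose that $f$ is geodesically convex for a metric $G$ with $\nabla^2f_i\preceq L_iG$, and that each point of $X$ is joined to a minimizer by a geodesic of length at most $R$. Then \eqref{KL} holds with $\chi(u)=u^2/R^2$, and $e_N\le\Lambda R^2/N$. No bound on the sectional curvature is involved.

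\section{A matching lower bound for all methods}\label{Sec.Low}

\begin{theorem}\label{lower}
Let $M\ge N\ge1$, $0<\rho<r(N\tau)$ and $\epsilon>0$. There are a dimension $n$ and a random instance $(f_1,f_2,0)\in\mathcal C(K,\chi,\Delta)$ on $\R^n$, with $f(0)-f^\star=\Delta$, that have the following property. Every method that makes at most $M$ calls, of which at most $N$ are full calls, satisfies
\[
\mathbb P\bigl(f(\hat x)-f^\star\ge\rho\bigr)\ge1-\epsilon.
\]
The components are finite, strongly convex, and $C^\infty$ near every point of $X$. Inequality \eqref{KL} is strict.
\end{theorem}

For every $M\ge2N$, the minimax expected error on $\mathcal C(K,\chi,\Delta)$ is therefore exactly $r(N\tau)$, and the DCA attains it. Additional $f_1$-calls are of no help. Theorem \ref{intro} follows from Theorems \ref{upper} and \ref{lower} and the two parts of Example \ref{ex1}.

The proof has three steps.
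\begin{enumerate}
\item We construct a univariate problem on which Theorem \ref{upper} is almost tight.
\item We fold it so that each DCA iteration uses a new coordinate. This is the main step. Unreached coordinates must be invisible, and the slope must be preserved at every point, including those far from the trajectory.
\item We hide the coordinates by a random rotation, as in \cite{NY,WoS,CDHS}.
\end{enumerate}
Throughout this section $m:=N+1$.

\subsection{A univariate example}
\begin{lemma}\label{oneD}
There are $\nu>0$, points $s_1<\dots<s_{m+1}$ and convex $C^\infty$ functions $\phi_1,\phi_2$ on $\R$ with the following properties, where $\phi:=\phi_1-\phi_2$.
\begin{enumerate}[i)]
\item Both $\phi_i$ are affine near each $s_k$, $\phi'<0$, and $\phi_1'(s_{k+1})=\phi_2'(s_k)$ for $k\le m$.
\item $\phi(s_1)=\Delta$, $\phi(s_m)>\rho$ and $\phi(s_{m+1})<0$.
\item $\phi'(s)^2>\chi(\phi(s)^++\nu)\,\|(\phi_1''(s),\phi_2''(s))\|_K$ for $s\in[s_1,s_{m+1}]$.
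\end{enumerate}
\end{lemma}
\begin{proof}
Let $\tilde\chi(u):=\chi(u^++\nu)+\nu$ for $u\in\R$. We let a level $u$ decrease from $\Delta_1:=\Delta$ through $m$ blocks. In block $k$, which starts at $\Delta_k$, define $t=t(u)$ as follows. First $t=0$ for $u\in[\Delta_k-\nu,\Delta_k]$. Next $t$ is determined by
\[
\int_0^{t}\frac{dt'}{\ell(t')}=\int_u^{\Delta_k-\nu}\frac{dw}{\tilde\chi(w)}
\]
until it reaches $1$, which it does because $\tilde\chi$ is bounded. Finally $t=1$ while $u$ decreases by a further $\nu$, or by $2\Delta$ if $k=m$. Call the final level $\Delta_{k+1}$.

Clearly $\Delta_{m+1}<0$. If $\Delta_m\le\rho$, then the first $N$ blocks cover $[\rho,\Delta]$, and hence
\[
\int_\rho^\Delta\frac{dw}{\tilde\chi(w)}\le N\tau+\frac{2N\nu}{\chi(\rho)}.
\]
As $\nu\to0$, the left side tends to $\Theta(\rho)>N\tau$. We may therefore fix $\nu$ such that $\Delta_m>\rho$.

Let $a_k:=(\ell(0)/\ell(1))^{k-1}$ and $b_k:=a_1+\dots+a_k$, with $b_0=0$. In block $k$ put $p(u):=a_k\ell(0)/\ell(t(u))$. This function is positive and continuous across the blocks. Introduce the variable $s=\int_u^\Delta dw/p(w)$, and let $s_k$ correspond to $\Delta_k$. Define $\phi_1,\phi_2$ by $\phi_1(0)=\Delta$, $\phi_2(0)=0$ and
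\[
\phi_1'(s)=b_k-(1-t)p,\qquad \phi_2'(s)=b_k+tp\qquad\text{in block }k.
\]
Extend them affinely outside $[s_1,s_{m+1}]$. The derivatives are Lipschitz, with $\phi_1'(s_k)=b_{k-1}$ and $\phi_2'(s_k)=b_k$. Also $\phi'=-p$, so $\phi(s)=u$. This gives i) and ii).

Where $t$ is constant, $\phi_i''=0$. Elsewhere $dt/ds=\ell(t)p/\tilde\chi(u)$, and differentiation gives, almost everywhere,
\[
(\phi_1'',\phi_2'')=\frac{p^2}{\tilde\chi(u)}\,c(t),\qquad
c(t):=\bigl(\ell(t)+(1-t)\ell'(t),\ \ell(t)-t\ell'(t)\bigr).
\]
If $\ell$ is differentiable at $t\in(0,1)$, a maximizer $c$ in \eqref{tau} satisfies $c_1-c_2=\ell'(t)$ and hence equals $c(t)$. So $c(t)\in K$. It follows that both $\phi_i$ are convex and that $\|(\phi_1'',\phi_2'')\|_K\le(\phi')^2/\tilde\chi(\phi)$ almost everywhere.

Finally, convolve both functions with an even nonnegative $C^\infty$ mollifier of small support. They do not change near the $s_k$, so i) and ii) persist. By Jensen's inequality, the new value of $\|(\phi_1'',\phi_2'')\|_K$ is at most the mollification of the continuous function $(\phi')^2/\tilde\chi(\phi)$. As the support shrinks, this mollification, and those of $\phi$ and $\phi'$, converge uniformly on $[s_1,s_{m+1}]$. Since $\tilde\chi(u)>\chi(u^++\nu)$, part iii) follows.
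\end{proof}

\subsection{Folding the example}
Fix the data of Lemma \ref{oneD}. Write $\lambda_k=s_{k+1}-s_k$ and $a_k=-\phi'(s_k)>0$. Let $\pi_k(z)$ be the projection of $s_k+z$ onto $[s_k,s_{k+1}]$. For $i=1,2$ and $1\le k\le m$, define $A_{i,k}:\R\to\R$ by
\[
A_{i,k}(0)=0,\qquad A_{i,k}'(z)=\phi_i'(\pi_k(z))-\phi_i'(s_{k+1}),
\]
and set $A_{i,0}=0$. By Lemma \ref{oneD} i), these functions are $C^\infty$, convex and nonincreasing, and $A_{i,k}''=\phi_i''\circ\pi_k$. Moreover, for some $w\in(0,\frac12\min_k\lambda_k)$,
\begin{equation}\label{flat}
A_{1,k}'=-a_k,\quad A_{2,k}'=-a_{k+1}\ \text{ on }(-\infty,w],\qquad
A_{i,k}'=0\ \text{ on }[\lambda_k-w,\infty).
\end{equation}

Fix a convex $C^\infty$ function $W$ with $W=0$ on $(-\infty,0]$ and $W'=1$ on $[1,\infty)$. For $0<\delta<\min(1,w/4)$ put
\[
W_\delta(z)=\delta W(z/\delta),\qquad \sigma_1(z)=-W_\delta(-z-\delta),\qquad \sigma_2(z)=z-W_\delta(z-\delta).
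\]
Both $\sigma_i$ are concave, with $0\le\sigma_i(z)-\min(z,0)\le2\delta$. They have derivative $1$ on $(-\infty,-2\delta]$ and derivative $0$ on $[2\delta,\infty)$. They bend on opposite sides of the origin: $\sigma_1'=0$ and $\sigma_2'=1$ on $[-\delta,\delta]$.

For $x\in\R^m$, with $x_{m+1}:=0$ and $z_{i,k}:=x_k+\sigma_i(x_{k+1})$, define
\begin{align*}
F_1(x)&=\Delta+\sum_{k=1}^m\bigl[A_{1,k}(z_{1,k})+a_kx_k+2a_{k+1}W_\delta(x_k-\lambda_k)\bigr],\\
F_2(x)&=\sum_{k=1}^m\bigl[A_{2,k}(z_{2,k})+(a_k+a_{k+1})x_k\bigr],
\end{align*}
and $F=F_1-F_2$. Both $F_i$ are $C^\infty$ and Lipschitz, with a Lipschitz constant independent of $\delta$. They are convex, because a convex nonincreasing function of a concave function is convex.

Along the staircase $(\lambda_1,\dots,\lambda_{k-1},z,0,\dots,0)$, $0\le z\le\lambda_k$, the function $F$ nearly equals $\phi(s_k+z)$. A negative value of $x_{k+1}$ undoes progress in $x_k$, and this prevents critical points near the corners. Below, $C$ and the constants in $O(\cdot)$ do not depend on $x$, $\delta$ or $n$. We write $P_kx=(x_1,\dots,x_k,0,\dots,0)$.

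\begin{lemma}\label{chain}
The following hold for $x\in\R^m$.
\begin{enumerate}[i)]
\item If $k\ge0$ and $|x_j|\le\delta$ for all $j>k$, then $F_1(x)=F_1(P_kx)$.
\item If in addition $k\ge1$ and $x_k\le\delta$, then $F_2(x)=F_2(P_kx)$.
\item If $k\ge1$ and $x_k\ge0$, then $F_i(P_kx)\ge F_i(P_{k-1}x)$ for $i=1,2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The partial derivatives are
\begin{equation}\label{grad}
\begin{aligned}
\partial_jF_1&=A_{1,j}'(z_{1,j})+a_j+\sigma_1'(x_j)A_{1,j-1}'(z_{1,j-1})+2a_{j+1}W_\delta'(x_j-\lambda_j),\\
\partial_jF_2&=A_{2,j}'(z_{2,j})+a_j+a_{j+1}+\sigma_2'(x_j)A_{2,j-1}'(z_{2,j-1}).
\end{aligned}
\end{equation}
Let $j>k$. Under i), \eqref{flat} gives $\partial_jF_1=-a_j+a_j=0$ on the segment from $P_kx$ to $x$. Under ii), it gives $\partial_jF_2=-a_{j+1}+a_j+a_{j+1}-a_j=0$ there. For iii), note that $A_{1,j}'\ge-a_j$ and $A_{2,j}'\ge-a_{j+1}$. Hence $\partial_kF_2\ge0$ everywhere, and $\partial_kF_1\ge0$ where $x_k\ge0$.
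\end{proof}

\begin{lemma}\label{fold}
We have $F(0)=\Delta$ and $F(\lambda_1,\dots,\lambda_m)\le\phi(s_{m+1})+C\delta$. The function $F$ is bounded below, and
\begin{equation}\label{last}
F(x)\ge\phi(s_m)-C\delta\qquad\text{whenever }x_m\le\delta.
\end{equation}
Moreover, every $x\in\R^m$ satisfies one of the following.
\begin{enumerate}[(a)]
\item There is $d$ with $\|d\|\le2$, $|\langle\nabla F(x),d\rangle|\ge\min_ka_k$ and $d^\top\nabla^2F_i(x)d=0$ for $i=1,2$.
\item $\|x\|\le C$ and $F(x)\le\phi(s_{m+1})+C\delta$.
\item $\|x\|\le C$, and there are an index $k$ and a point $s\in[s_1,s_{m+1}]$ with
\[
F(x)\le\phi(s)+C\delta,\quad|\partial_kF(x)-\phi'(s)|\le C\delta,\quad|\partial_k^2F_i(x)-\phi_i''(s)|\le C\delta\quad(i=1,2).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The equality $F(0)=\Delta$ follows from $\sigma_i(0)=0$. Put $z_k=x_k-x_{k+1}^-$ and $\zeta_k=\pi_k(z_k)$, so that $0\le z_{i,k}-z_k\le2\delta$. Integrating the definition of $A_{i,k}'$ gives
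\[
A_{1,k}(z)-A_{2,k}(z)-a_{k+1}z=\phi(\pi_k(z))-\phi(s_k)+a_kz^--a_{k+1}(z-\lambda_k)^+.
\]
Consequently
\begin{equation}\label{value}
F(x)=\Delta+\sum_{k=1}^m\bigl(\phi(\zeta_k)-\phi(s_k)\bigr)+E(x)+O(\delta),
\end{equation}
where
\[
E(x)=a_1z_1^-+\sum_{k=2}^ma_k(z_k^--x_k^-)+\sum_{k=1}^ma_{k+1}\bigl(2(x_k-\lambda_k)^+-(z_k-\lambda_k)^+\bigr).
\]
Every term of $E$ is nonnegative because $z_k\le x_k$, and $E(\lambda_1,\dots,\lambda_m)=0$. The $k$th summand in \eqref{value} lies between $\phi(s_{k+1})-\phi(s_k)$ and $0$. The last summand is $O(\delta)$ if $x_m\le\delta$. This proves the assertions on the values of $F$.

We next list four situations in which (a) holds. In each, \eqref{flat} shows that every term of $F_1$ and $F_2$ has zero second derivative along $d$. The first derivative is read from \eqref{grad}.
\begin{enumerate}
\item For some $k$, $x_k\ge\lambda_k+\delta$ and $x_{k+1}\ge-2\delta$. Take $d=e_k$. The functions $\sigma_i$ are constant near $x_k$, and $z_{i,k}>\lambda_k-w$. The derivative of $F$ is $a_{k+1}$.
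\item For some $k$, $x_k\ge\lambda_k+\delta$ and $x_{k+1}<-2\delta$. Take $d=e_k-e_{k+1}$. Both $\sigma_i(x_k)$ and $z_{i,k}$ are locally constant along $d$, while $z_{i,k+1}$ is negative and affine along $d$. The derivative is $2a_{k+1}$.
\item For some $k$, $z_k\le0$ and $x_{k+1}<-2\delta$. Take $d=e_{k+1}$. Both $z_{i,k}$ and $z_{i,k+1}$ are less than $w$ and locally affine along $d$. The derivative is $-a_k$.
\item $z_1\le0$ and $x_2\ge-2\delta$. Take $d=e_1$. Here $x_1\le2\delta$ and $z_{i,1}<w$. The derivative is $-a_1$.
\end{enumerate}

Suppose that none of these occurs. Then $x_1\ge z_1>0$ and all $x_k<\lambda_k+\delta$. Also, for each $k$, either $z_k>0$ or $x_{k+1}\ge-2\delta$. Hence $E(x)=O(\delta)$. The same facts give $x_{k+1}\ge-\lambda_k-\delta$, so $\|x\|\le C$.

If $x_k>\lambda_k$ for all $k$, then $\zeta_k=s_{k+1}$ for all $k$, and \eqref{value} gives (b). Otherwise let $k$ be the first index with $x_k\le\lambda_k$. Then $\zeta_j=s_{j+1}$ for $j\le k-2$. The first two derivatives of $W_\delta$ vanish at $x_k-\lambda_k$, so
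\[
\partial_k^2F_i=A_{i,k}''(z_{i,k})+\sigma_i'(x_k)^2A_{i,k-1}''(z_{i,k-1})+\sigma_i''(x_k)A_{i,k-1}'(z_{i,k-1}).
\]

Assume first that $x_k\ge-2\delta$. If $k\ge2$, then $z_{i,k-1}\ge z_{k-1}>\lambda_{k-1}-2\delta$. So the terms containing $A_{i,k-1}'$ or $A_{i,k-1}''$ vanish, and $\zeta_{k-1}=s_k+O(\delta)$. For $k=1$ these terms are absent. In both cases
\[
\partial_k^2F_i=\phi_i''(\zeta_k)+O(\delta),\qquad\partial_kF=\phi'(\zeta_k)+O(\delta).
\]
Dropping the summands with index above $k$ in \eqref{value} gives $F(x)\le\phi(\zeta_k)+O(\delta)$. Thus (c) holds with $s=\zeta_k$.

Assume now that $x_k<-2\delta$. Then $k\ge2$, $\sigma_i'(x_k)=1$, $\sigma_i''(x_k)=0$ and $z_{i,k}<0$. Hence $\partial_k^2F_i=\phi_i''(\zeta_{k-1})+O(\delta)$ and
\[
\partial_kF=A_{1,k-1}'(z_{1,k-1})-A_{2,k-1}'(z_{2,k-1})-a_k=\phi'(\zeta_{k-1})+O(\delta).
\]
Dropping the summands with index above $k-1$ in \eqref{value} shows that (c) holds with $s=\zeta_{k-1}$.
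\end{proof}

\subsection{Proof of Theorem \ref{lower}}
We first fix a small $\delta$, then a small $\xi$, and finally a large $n$.

\paragraph{The instance.}
Let $U=(u_1,\dots,u_m)$ be a uniformly distributed $n\times m$ matrix with orthonormal columns. For $y\in\R^n$ put $\omega(y)=\delta W(\|y\|-\delta^{-2})$. This function is nonnegative, convex and $C^\infty$, and its gradient and Hessian are $O(\delta)$. Choose $R_1>\delta^{-2}$ such that $\inf F+\omega(y)>\Delta$ for $\|y\|\ge R_1$.

The functions $F_i$ and $\omega$ grow at most linearly. We can therefore choose $\Gamma(y)=\|y\|^2-\Gamma_0$ and $R_2>R_1$ such that, whenever $\|x\|\le\|y\|$, the two numbers $F_1(x)+\omega(y)$ and $F_2(x)$ are
\[
\text{larger than }\Gamma(y)+2\Delta\ \text{ if }\|y\|\le R_1,\qquad
\text{smaller than }\Gamma(y)\ \text{ if }\|y\|\ge R_2.
\]
The constants $R_1,R_2,\Gamma_0$ do not depend on $n$. Define the strongly convex functions
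\begin{align*}
f_1(y)&=\max\{F_1(U^\top y)+\omega(y),\ \Gamma(y)+2\Delta,\ F_2(U^\top y)\}+\tfrac12\delta^3\|y\|^2,\\
f_2(y)&=\max\{F_2(U^\top y),\ \Gamma(y)\}+\tfrac12\delta^3\|y\|^2.
\end{align*}
Then
\begin{equation}\label{fform}
f(y)=\bigl(F(U^\top y)+\omega(y)\bigr)^+\ \text{ if }\|y\|\le R_1,\qquad f(y)>\Delta\ \text{ if }\|y\|\ge R_1.
\end{equation}
For small $\delta$, Lemmas \ref{oneD} and \ref{fold} give $f(0)=\Delta$ and $f^\star=f(\sum_k\lambda_ku_k)=0$. They also give
\begin{equation}\label{high}
F(x)>\rho\qquad\text{whenever }x_m\le\delta.
\end{equation}

\paragraph{The slope inequality.}
Let $0<f(y)\le\Delta$ and $x=U^\top y$. Then $\|y\|<R_1$, and only the first entry of each maximum is active near $y$. So both components are $C^\infty$ there. By \eqref{smoothslope}, it suffices to find $d'$ with
\begin{equation}\label{goal}
\langle\nabla f(y),d'\rangle^2>\chi(f(y))\,\|Q_y(d')\|_K.
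\end{equation}
In case (a) of Lemma \ref{fold}, take $d'=Ud$. For small $\delta$, the left side is bounded away from zero and the right side is $O(\delta)$.

In cases (b) and (c), suppose first that $\|y\|\ge\delta^{-2}+1$. Then $\nabla\omega(y)=\delta y/\|y\|$ and $\nabla^2\omega(y)\preceq\delta^3I$. Take $d'=(y-Ux)/\|y\|$, which satisfies $U^\top d'=0$. Since $\|x\|\le C$, we have $\langle\nabla f(y),d'\rangle=\delta(1-\|x\|^2/\|y\|^2)\ge\delta/2$. The right side of \eqref{goal} is $O(\delta^3)$, so \eqref{goal} holds for small $\delta$.

If instead $\|y\|<\delta^{-2}+1$, then $\omega(y)\le\delta$. For small $\delta$, case (b) contradicts $f(y)>0$. In case (c), take $d'=u_k$. Then $f(y)\le\phi(s)^++\nu$ and
\[
\langle\nabla f(y),d'\rangle=\phi'(s)+O(\delta),\qquad Q_y(d')=(\phi_1''(s),\phi_2''(s))+O(\delta).
\]
By compactness, the strict inequality in Lemma \ref{oneD} iii) has a uniform positive margin. So \eqref{goal} holds for small $\delta$ here too. All these thresholds for $\delta$ are independent of $y$, $n$ and $U$, and we now fix $\delta$.

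\paragraph{A simulated run.}
For $0\le k\le N$, define $f_i^{[k]}$ like $f_i$, but with $P_kU^\top y$ in place of $U^\top y$, and with the third entry of the maximum in $f_1$ omitted. These functions depend on $U$ only through $u_1,\dots,u_k$.

Run the method against the following oracle, which keeps a counter $k$, initially $0$. An $f_1$-call is answered using $f_1^{[k]}$. At a full call the counter is first increased, and the answer then uses $f_1^{[k]}$ and $f_2^{[k]}$. For such a call write
\[
\Phi^{[j]}=tf_1^{[j]}+(1-t)f_2^{[j]}+q,
\]
and record also the minimizer $\bar y$ of $\Phi^{[k-1]}$. Give $\bar y$ the rank $k-1$. Give each returned point, and the output, the current value of the counter as its rank.

At most $2M+1$ points are recorded. Whether a given one has rank $k$, and its position if it does, are determined by the seed and $u_1,\dots,u_k$. Conditionally on these, each $u_j$ with $j>k$ is uniform on the unit sphere of a space of dimension $n-k$. Hence the conditional expectation of $\langle u_j,y\rangle^2$ is at most $\|y\|^2/(n-k)$.

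Let $\mathcal E$ be the event that $|\langle u_j,y\rangle|\le\xi$ for every recorded $y$ with $\|y\|\le R_2$ and every $j$ above its rank. Markov's inequality gives
\[
\mathbb P(\mathcal E)\ge1-\frac{(2M+1)mR_2^2}{(n-m)\xi^2}\ge1-\epsilon
\]
for large $n$, independently of the method.

\paragraph{The simulated answers are correct on $\mathcal E$.}
Let $C$ be a Lipschitz constant of both $F_i$, and choose $\xi$ with $\xi+(2C\xi/\delta^3)^{1/2}<\delta$. Let $y$ be a returned point of rank $k$. If $\|y\|>R_2$, then $f_i=f_i^{[k]}$ near $y$ by the choice of $R_2$. So let $\|y\|\le R_2$.

On $\mathcal E$ we have $|\langle u_j,y\rangle|<\delta$ for all $j>k$, and in particular for $j=m$. By \eqref{high}, the third entry in $f_1$ is inactive near $y$. Lemma \ref{chain} i) now gives $f_1=f_1^{[k]}$ near $y$.

For a full call we claim that also $\langle u_k,y\rangle<\delta$. We may assume $\langle u_k,y\rangle\ge0$. Lemma \ref{chain} iii) gives
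\[
\Phi^{[k-1]}(y)\le\Phi^{[k]}(y)\le\Phi^{[k]}(\bar y).
\]
If $\|\bar y\|>R_2$, the last term equals $\Phi^{[k-1]}(\bar y)$. This forces $y=\bar y$, a contradiction. Hence $\|\bar y\|\le R_2$ and $|\langle u_k,\bar y\rangle|\le\xi$, so the last term is at most $\Phi^{[k-1]}(\bar y)+C\xi$. Strong convexity yields $\|y-\bar y\|^2\le2C\xi/\delta^3$, and the claim follows. By Lemma \ref{chain} ii), $f_2=f_2^{[k]}$ near $y$.

Thus the returned germs are correct. The point $y$ is a local minimizer of the true subproblem, and hence its unique minimizer. By induction over the calls, the true and simulated runs coincide on $\mathcal E$. The output has rank at most $N<m$, so either $\|\hat x\|>R_2$ or $\langle u_m,\hat x\rangle<\delta$. In both cases \eqref{fform} and \eqref{high} give $f(\hat x)>\rho$. \qed

\subsection{Optimality for the nonsmooth termination criterion}
We have $T(x^k,g^k)\le f(x^k)-f(x^{k+1})$ and $T(x,g)\le f(x)-f^\star$. Run $N$ DCA iterations, and return the first $x^k$ with $T(x^k,g^k)\le\Delta/(N+1)$. If there is none, return $x^{N+1}$, whose gap is then below $\Delta/(N+1)$. So $N$ full calls produce a point with $f(\hat x)\le f(x^1)$ and $T\le\Delta/(N+1)$ on every DC problem with initial gap at most $\Delta$. This is the first bound in Theorem \ref{known}, and no method improves it.

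\begin{corollary}
Let $M\ge N\ge1$, $\rho'<\Delta/(N+1)$ and $\epsilon>0$. There is a random DC problem with initial gap $\Delta$ on which every method with at most $M$ calls, of which at most $N$ are full calls, fails in the following sense. With probability at least $1-\epsilon$, either $f(\hat x)>f(x^1)$, or $T(\hat x,g)>\rho'$ for all $g\in\partial f_2(\hat x)$.
\end{corollary}
\begin{proof}
Take $K=\{(1,L_2)\}$ and the constant function $\chi=\Delta/((N+1)\tau)$. Then $r(N\tau)=\chi\tau=\Delta/(N+1)$. Fix a positive $\rho$ strictly between $\rho'$ and this number. Since $\tau\to\infty$ as $L_2\to0$, we may assume $\rho-\chi>\rho'$.

Apply Theorem \ref{lower}, and consider a DCA iteration from a point $\hat x$ with $\rho\le f(\hat x)\le\Delta$. From $\ell(s)\ge s$ we get $\int_0^tds/\ell(s)\ge\tau+\log t$. If $v(t)>0$, then \eqref{partial} gives $f(\hat x)-v(t)\ge\rho+\chi\log t$. This also holds if $v(t)=0$. Therefore
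\[
T(\hat x,g)=f(\hat x)-V(1)=\int_0^1\bigl(f(\hat x)-v(t)\bigr)\,dt\ge\rho-\chi>\rho'.\qedhere
\]
\end{proof}

\section{Exact linear rates under the Polyak--\L ojasiewicz inequality}\label{Sec.PL}
We close with two familiar subclasses. The rates in this section are exact for the stated methods. We do not claim that these methods are optimal on the subclasses.

\subsection{Mirror descent}
Let $h$ be a Legendre function and let $\Omega$ be the interior of its domain. Assume that $h$ and $f$ are $C^2$ on $\Omega$, that $\nabla^2h\succ0$, that $f^\star=\inf_\Omega f$ is finite, and that
\[
-\beta\nabla^2h\preceq\nabla^2f\preceq L\nabla^2h
\]
for some $\beta\ge0$ and $L>0$. Assume also that the mirror step $\nabla h(x^+)=\nabla h(x)-\gamma\nabla f(x)$ has a solution for all $x\in\Omega$ and $0<\gamma\le1/L$.

\begin{corollary}\label{mirror}
Let $\eta>0$. The mirror PL inequality $\nabla f^\top(\nabla^2h)^{-1}\nabla f\ge2\eta(f-f^\star)$ holds on $\Omega$ if and only if
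\[
f(x^+)-f^\star\le(1+\gamma\beta)^{-2\eta/\beta}\bigl(f(x)-f^\star\bigr)\qquad\text{for all }x\in\Omega,\ 0<\gamma\le1/L.
\]
For $\beta=0$ the factor is $e^{-2\eta\gamma}$. For all parameter values, some univariate problem attains the factor at every step.
\end{corollary}
\begin{proof}
Let $f_1=h/\gamma$ and let $f_2$ be the closure of the convex function $h/\gamma-f$ on $\Omega$. Boundary values are limits along segments \cite[Theorem 7.5]{Roc}, so $f_2\le f_1-f^\star$ everywhere. Hence the assumptions of Section \ref{Sec.Def} hold, the infimum is unchanged, and $\dom\partial f_1=\Omega$. The DCA step is the mirror step. Apply Corollary \ref{rates} i) and Example \ref{ex1} with $G=\nabla^2h$, $L_1=1/\gamma$ and $L_2=1/\gamma+\beta$. For the converse, compare the derivatives of the two sides at $\gamma=0$.

For equality take $\Omega=(0,\infty)$. If $\beta=0$, use $h(x)=x\log x$ and $f(x)=2\eta x$, so that $x^+=e^{-2\eta\gamma}x$. If $\beta>0$, use $f(x)=x^a$ and $h=-f/\beta$ with $a=2\eta/(2\eta+\beta)$, so that $(x^+)^{a-1}=(1+\gamma\beta)x^{a-1}$. In both cases $(f')^2/h''=2\eta f$.
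\end{proof}

For convex $f$, mirror descent thus has the same guarantee as the mirror flow \cite{Chewi} run for time $\gamma$, for every such kernel.

\subsection{The Euclidean case}
With a fixed norm, the same path gives the sharp form of \eqref{AKZrate}. Special cases are known. The proximal point method was treated in \cite{CCSW}, also by differentiating a value function. Gradient and proximal gradient descent were treated in \cite{ExactPL}.

\begin{theorem}\label{euclid}
Let $f_i$ be $L_i$-smooth, where $L_1$ or $L_2$ is finite, and let $0<\eta<L_1$. Suppose that $\|g_1-g_2\|^2\ge2\eta(f(x)-f^\star)$ whenever $f(x)\le f(x^1)$ and $g_i\in\partial f_i(x)$. Then
\[
f(x^{k+1})-f^\star\le\min\Bigl\{\Bigl(1-\frac\eta{L_1}\Bigr)^2,\ \Bigl(1+\frac\eta{L_2}\Bigr)^{-2}\Bigr\}\bigl(f(x^k)-f^\star\bigr),
\]
and equality can hold for all $k$.
\end{theorem}
\begin{proof}
We use the notation of Lemma \ref{path}. Recall that an $L$-smooth convex function $\psi$ satisfies \cite[Theorem 2.1.5]{Nes}
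\[
\psi(y)-\psi(x)-\langle\nabla\psi(x),y-x\rangle\ge\frac{1}{2L}\|\nabla\psi(y)-\nabla\psi(x)\|^2.
\]

Let $L_2<\infty$ and $a=\eta/L_2$. Since $g-g_2=t(g_1-g_2)$, we get $D(y(t))\ge at^2v(t)$. That is, $V(t)\ge t(1+at)v(t)$ for $0<t<1$. As $V'=v$ almost everywhere, the locally Lipschitz function $(1/t+a)V(t)$ is nonincreasing. Its limit at $0$ is at most $f(x)$. Therefore
\[
(1+at)^2f(x^+)\le(1+at)^2v(t)\le(1/t+a)V(t)\le f(x),
\]
and we let $t\to1$.

Let $L_1<\infty$ and $b=\eta/L_1$. Put $s=1-t$ and $Z(s)=V(1)-V(1-s)$. Here $g=\nabla f_1(x^+)$ and $g_1-g=s(g_1-g_2)$, so $\Psi_1(y(t))-V(1)\ge bs^2v(t)$. Since $\Psi_1(y(t))=V(t)+sv(t)$, this reads $Z(s)\le s(1-bs)v(1-s)$. As $Z'(s)=v(1-s)$ almost everywhere, $(1/s-b)Z(s)$ is nondecreasing. Its limit at $0$ is at least $f(x^+)$. Therefore
\[
f(x^+)\le(1/s-b)Z(s)\le(1-bs)^2f(x),
\]
and we let $s\to1$.

Equality holds for $f_1(x)=\alpha x^2/2$ and $f_2(x)=(\alpha-\eta)x^2/2$ with $\alpha=\min(L_1,L_2+\eta)$.
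\end{proof}

The factor in \eqref{AKZrate} is the geometric mean of the two factors in Theorem \ref{euclid}. It is therefore sharp only when $L_1=L_2+\eta$.

\section{Conclusion}
On the affine-invariant classes $\mathcal C(K,\chi,\Delta)$, one DCA iteration is worth exactly $\tau$ units of time in the equation $\dot r=-\chi(r)$. No method gains more from one access to $f_2$, and the DCA achieves this without knowing any of the parameters. Any improvement of its worst-case guarantee must therefore use further structure, such as a fixed norm, a slowly varying metric or a small dimension. Our construction is high-dimensional and nonconvex. It leaves open the minimax rate in fixed dimension, and the minimax rate for convex $f$ under the mirror PL inequality.

\end{document}
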